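# Fair $k$-Center with Inflated Quotas: Approximation Thresholds in $\ell_p$ Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair $k$-center asks for representatives of a data set subject to a quota for each group. In general metrics its best polynomial-time approximation ratio is $3$. We study the problem in $\ell_p$ spaces of unrestricted dimension, with any number of groups, when every quota may be inflated by a constant factor. Assuming $\mathrm P\neq\mathrm{NP}$, we prove that the infimum of the achievable ratios is exactly

$$3^{1/p}\ \text{ for } 1\le p\le 2,\qquad\qquad \Big(\frac{3^p+3}{4}\Big)^{1/p}\ \text{ for } 60\le p<\infty .$$

For $2<p<60$ we place it between the second expression and $3^{1-1/p}$, which differ by less than $7\%$. In $\ell_1$ and $\ell_\infty$, no constant inflation gives a ratio below $3$. One deterministic algorithm gives the upper bounds for all finite $p$. It replaces the doubling dimension by a stability property of $\ell_p$ and an inequality for three-step walks. The lower bounds hold in a dimension that depends only on the inflation factor.

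## 1 Introduction

A summary of a data set should lie close to every data point, and no group should dominate it. Fair $k$-center (Kleindessner et al., 2019) captures both requirements. It has a fast $3$-approximation (Jones et al., 2020).

Gan et al. (2023) carried this ratio over to streaming and MapReduce, using coresets whose size is exponential in the doubling dimension. They asked whether $3$ can be improved, and whether the dimension assumption can be removed. Their experiments mostly use $\ell_1$ distances, in up to $15\,360$ dimensions.

We study these two questions together, for offline algorithms that may exceed the quotas by a constant factor. In fixed doubling dimension this relaxation gives ratio $1+\epsilon$ easily (Section 2), but the inflation grows with the dimension. We show that if the inflation must be independent of the dimension, then the norm determines the best ratio.

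### 1.1 Definition of the Fair $k$-Center Problem

The input is a finite set $P$ in a metric space, partitioned into groups $P_1,\dots,P_m$ with integer quotas $k_1,\dots,k_m$. The cost of $S\subseteq P$ is $C(S)=\max_{c\in P}d(c,S)$.

Call $S$ *$\alpha$-feasible* if $|S\cap P_j|\le\alpha k_j$ for all $j$. Let $OPT$ be the least cost of a $1$-feasible set. A *$(\rho,\alpha)$-approximation* returns an $\alpha$-feasible set of cost at most $\rho\cdot OPT$.

Define

$$\lambda_p=\begin{cases}3^{1/p}&1\le p\le2,\\[2pt] \big((3^p+3)/4\big)^{1/p}&2<p<\infty,\\[2pt] 3&p=\infty,\end{cases}\qquad\quad \tau_p=\begin{cases}3^{1-1/p}&2<p<60,\\[2pt] \lambda_p&\text{otherwise.}\end{cases}$$

**Theorem 1.1.** *For every $1\le p<\infty$ and $\epsilon>0$ there is a constant $\alpha=\alpha(p,\epsilon)$ such that fair $k$-center in $\ell_p^D$ has a deterministic polynomial-time $(\tau_p+\epsilon,\alpha)$-approximation. The constant $\alpha$ does not depend on $D$, $m$, $|P|$ or the quotas.*

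**Theorem 1.2.** *For every $\alpha\ge1$ and $1\le p\le\infty$ there is a dimension $D$, bounded in terms of $\alpha$ alone, for which the following is NP-hard. Given an instance in $\ell_p^D$ with all quotas equal to $1$, distinguish between:*

- *$OPT\le1$;*
- *every $\alpha$-feasible set has cost at least $\lambda_p$.*

*The number of groups is part of the input.*

Let the *threshold* of $\ell_p$ be the infimum of all $\rho$ for which some constant $\alpha$ admits a polynomial-time $(\rho,\alpha)$-approximation in all dimensions. For $p=\infty$, the upper bound $3$ is that of Jones et al.

**Corollary 1.3.** *If $\mathrm P\ne\mathrm{NP}$, the threshold of $\ell_p$ lies in $[\lambda_p,\tau_p]$. It equals $\lambda_p$ for $p\in[1,2]\cup[60,\infty]$.*

In particular:

- For every $1<p<\infty$, constant inflation beats $3$. In Euclidean space the threshold is $\sqrt3$.
- In $\ell_1$ and $\ell_\infty$, the known $3$-approximation is optimal even among algorithms that inflate all quotas by an arbitrarily large constant.

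We do not determine the threshold for $2<p<60$. The constant $\alpha(p,\epsilon)$ is very large, and we do not claim that the algorithm is practical.

### 1.2 Related Works

Chen et al. (2016) gave a $3$-approximation under any matroid constraint. Thejaswi (2026), building on Chuzhoy et al. (2005), showed that $3$ is optimal for fair $k$-center in general metrics, and pointed to Euclidean and doubling metrics as places where one might do better.

In Euclidean space, $k$-supplier has a $(1+\sqrt3)$-approximation (Nagarajan et al., 2020), while matroid supplier is NP-hard below $3$ (Lee et al., 2021). For Euclidean fair $k$-center, Lin et al. (2026) obtain $1+\sqrt3$ and announce $1+\sqrt2$, both in time exponential in $\sum_jk_j$. These results keep the quotas exact.

Our algorithm borrows the following ideas.

- The stability of $L_p$ was discovered by Krivine and Maurey (1981). We use a finite form, phrased like the sequential fat-shattering dimension of Rakhlin et al. (2015).
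- Our steady sets are a weighted metric version of the good sets of Malliaris and Shelah (2014).
- The use of witnesses follows the progressive exploration of Fabiański et al. (2019).
- The three-step inequality is in the spirit of Markov type (Ball, 1992).

In the lower bound, covering candidate centers by a second layer of candidates comes from Chuzhoy et al. (2005). Realizing set containment in the Hamming cube is familiar from the Johnson coverage problem (Cohen-Addad et al., 2022). The decoding step is an elementary relative of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015), using the cylinder intersections of Babai et al. (1992).

## 2 Notation and Terminology

Write $B(c,r)=\{f\in P:d(c,f)\le r\}$ and $y(A)=\sum_{f\in A}y_f$. As usual for $k$-center, comparing distances takes unit time.

Let $r$ be the least pairwise distance (possibly $0$) for which the linear system

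$$y\ge0,\qquad y(P_j)\le k_j\ \ (j\le m),\qquad y(B(c,r))\ge1\ \ (c\in P)$$

is feasible, and fix a solution $y$. Then $r\le OPT$. The *share* of a set $A'$ in $A$ is $y(A'\cap A)/y(A)$.

**Lemma 2.1.** *Let $A_1,\dots,A_s\subseteq P$ satisfy $y(A_i)\ge\beta>0$, and let each point lie in at most $L$ of them. In polynomial time we can pick $f_i\in A_i$ for all $i$, with at most $\lceil L/\beta\rceil k_j$ picks in each $P_j$.*

*Proof.* Send $y_f/y(A_i)$ units of flow from $i$ through each $f\in A_i$ to the group of $f$. Group $j$ receives at most $(L/\beta)k_j$ units. Now use integrality of flows. ∎

If $r=0$, the lemma applied to the distinct locations gives a $1$-feasible set of cost $0$. From now on we scale so that $r=1$.

The lemma also explains the case of fixed doubling dimension. Partition $P$ into cells of diameter at most $\epsilon$ so that each unit ball meets a bounded number $K$ of cells. Pick one point from each cell of weight at least $1/K$. This is a $(1+\epsilon,K)$-approximation. So the dimension in Theorem 1.2 must grow with $\alpha$, unless $\mathrm P=\mathrm{NP}$.

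## 3 Two Properties of $\ell_p$

In Sections 3 and 4, $1\le p<\infty$ is fixed. No constant depends on the dimension.

### 3.1 Trees and Ladders

**Definition 3.1.** Let $\gamma>0$. In both configurations below, all the points $f$ must lie in one ball of radius $2$.

- A *$\gamma$-tree of depth $h$* consists of a point $c_\sigma$ and a number $\theta_\sigma\in[0,4]$ for each sign string $\sigma$ of length less than $h$, and a point $f_\xi$ for each $\xi\in\{\pm1\}^h$. We require $d(c_\sigma,f_\xi)\le\theta_\sigma$ if $\xi$ extends $(\sigma,-1)$, and $d(c_\sigma,f_\xi)\ge\theta_\sigma+\gamma$ if $\xi$ extends $(\sigma,+1)$.
- A *$\gamma$-ladder of length $\ell$* consists of points $c_1,\dots,c_\ell,f_1,\dots,f_\ell$ and a number $\theta\in[0,4]$. We require $d(c_i,f_j)\le\theta$ for $i<j$, and $d(c_i,f_j)\ge\theta+\gamma$ for $i>j$.

**Lemma 3.2.** *For every $\delta>0$ there is $K=K(p,\delta)$ with the following property. There are maps $\Phi,\Psi$ from the ball of radius $6$ about the origin of $\ell_p^D$ into the ball of radius $K$ about the origin of a Hilbert space, such that*

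$$\big|\langle\Phi(x),\Psi(z)\rangle-\|x-z\|_p^p\big|\le\delta\quad\text{for all }x,z .$$

(The proof is in the appendix.)

**Lemma 3.3.** *For every $\gamma>0$ there is $h=h(p,\gamma)$ such that $\ell_p^D$ contains no $\gamma$-tree of depth $h$ and no $\gamma$-ladder of length $\ell=2^{h+1}$.*

*Proof.* Take a tree of depth $h$. After a translation, all its points have norm at most $6$. Apply Lemma 3.2 with $\delta=\gamma^p/4$. Choose $\xi$ uniformly at random, and let $\sigma_t$ be its prefix of length $t-1$. Since $(\theta+\gamma)^p\ge\theta^p+\gamma^p$,

$$\xi_t\Big(d(c_{\sigma_t},f_\xi)^p-\theta_{\sigma_t}^p-\gamma^p/2\Big)\ge\gamma^p/2 .$$

The sign $\xi_t$ is independent of $\sigma_t$. Summing over $t$ and taking expectations therefore gives

$$\frac{h\gamma^p}{4}\le\mathbb E\Big\langle\sum_t\xi_t\Phi(c_{\sigma_t}),\Psi(f_\xi)\Big\rangle\le K^2\sqrt h .$$

The last step uses orthogonality of martingale differences. This bounds $h$.

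A ladder of length $2^{h+1}$ contains a tree of depth $h$: form the balanced binary search tree with leaves $f_1,f_3,\dots,f_{\ell-1}$ and internal nodes $c_2,c_4,\dots,c_{\ell-2}$. ∎

### 3.2 The Three-Step Inequality

Let $\Omega$ be a finite probability space with two partitions. Sample $\omega_2\in\Omega$. Then, independently given $\omega_2$, resample $\omega_1$ from the class of $\omega_2$ in the first partition, and $\omega_3$ from its class in the second. Each $\omega_i$ has the original distribution.

**Lemma 3.4.** *For every $g:\Omega\to\ell_p^D$,*

$$\mathbb E\|g(\omega_1)-g(\omega_2)+g(\omega_3)\|_p^p\le\tau_p^p\;\mathbb E\|g\|_p^p .$$

For large $p$ we use a pointwise bound. For reals $x,y,z$, put $\hat x=\operatorname{sign}(x)|x|^{p/2}$, and likewise $\hat y,\hat z$. Define

$$F=(\hat x-\hat y+\hat z)^2,\qquad G=|xyz|^{p/3},\qquad V=(|\hat x|-|\hat y|)^2+(|\hat y|-|\hat z|)^2 .$$

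Let $\chi=1$ if $x,-y,z$ are all positive or all negative, and $\chi=0$ otherwise.

**Lemma 3.5.** *If $p\ge60$, then $|x-y+z|^p\le F+(3^p-9)(\chi G+V/16)$.*

(The proof is in the appendix.)

*Proof of Lemma 3.4.* By summing over coordinates, it suffices to treat real $g$. Write $x,y,z$ for its values at $\omega_1,\omega_2,\omega_3$. Let $\mathsf P,\mathsf Q$ be the conditional expectations for the two partitions. Norms and inner products in this proof are those of $L_2(\Omega)$. We have

$$\mathbb E(x-y+z)^2=3\|g\|^2-2\|\mathsf Pg\|^2-2\|\mathsf Qg\|^2+2\langle\mathsf Pg,\mathsf Qg\rangle\le3\|g\|^2.\tag{1}$$

So the linear operator $g\mapsto x-y+z$ has norm at most $\sqrt3$ on $L_2$. It has norm at most $3$ on $L_1$ and on $L_\infty$. These bounds also hold for complex $g$. The Riesz–Thorin theorem bounds its $L_p$ norm by $3^{\max(1/p,\,1-1/p)}$, which proves the lemma for $p<60$.

Let $p\ge60$. Put $v=|g|^{p/2}$ and $u=|g|^{p/3}$, and let $u_\pm=u\cdot\mathbf 1[\pm g>0]$. Inequality (1), applied to $\hat g$, gives $\mathbb EF\le3\|v\|^2$. Next,

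$$\begin{aligned}\mathbb E[\chi G]&=\mathbb E[u_-\,\mathsf Pu_+\,\mathsf Qu_+]+\mathbb E[u_+\,\mathsf Pu_-\,\mathsf Qu_-]\\ &\le\frac12\sum_{\mathsf R\in\{\mathsf P,\mathsf Q\}}\mathbb E\big[u_-(\mathsf Ru_+)^2+u_+(\mathsf Ru_-)^2\big]\\ &=\frac12\sum_{\mathsf R}\mathbb E\big[\mathsf Ru_+\,\mathsf Ru_-\,\mathsf Ru\big]\ \le\ \frac18\sum_{\mathsf R}\mathbb E(\mathsf Ru)^3\ \le\ \frac18\sum_{\mathsf R}\|\mathsf Rv\|^2 .\end{aligned}$$

The last step is Jensen's inequality. Also $\mathbb EV=2\sum_{\mathsf R}(\|v\|^2-\|\mathsf Rv\|^2)$. Hence $\mathbb E[\chi G+V/16]\le\|v\|^2/4$, and Lemma 3.5 gives

$$\mathbb E|x-y+z|^p\le\Big(3+\frac{3^p-9}{4}\Big)\|v\|^2=\frac{3^p+3}{4}\,\mathbb E|g|^p.\qquad∎$$

## 4 The Algorithm

Set $\tau=\tau_p$ and $\gamma=\min(\epsilon,1)/5$. Take $h$ and $\ell$ from Lemma 3.3. Choose $\mu\in(0,1/7]$ with

$$(1-6\mu)(\tau+\gamma)^p>\tau^p,\tag{2}$$

and put $\eta=\mu/(2\ell)$.

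### 4.1 Steady Sets and Pivots

**Definition 4.1.** A set $A\subseteq P$ of positive weight is *steady* if, for every $c\in P$ and $\theta\in\{\tau+\gamma,\tau+3\gamma\}$, at least one of

$$\{f:d(c,f)\le\theta\},\qquad\{f:d(c,f)\ge\theta+\gamma\}$$

has share less than $\eta$ in $A$.

**Lemma 4.2.** *For each $c\in P$, we can find in polynomial time a steady set $A\subseteq B(c,1)$ with $y(A)\ge\eta^h$.*

*Proof.* Start from the points of positive weight in $B(c,1)$. If the current set is not steady, a violating point and value of $\theta$ give two subsets, each with share at least $\eta$. Recurse on both.

If no set at depth less than $h$ were steady, then one point from each set at depth $h$ would complete a $\gamma$-tree. So a steady set is found after fewer than $2^h$ tests. ∎

A steady set $A$ *captures* $c$ if $B(c,\tau+3\gamma)$ has share at least $\eta$ in $A$. By steadiness, the points farther than $\tau+4\gamma$ from a captured point have share less than $\eta$ in $A$.

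**Algorithm 1 (pivots).** For $i=1,2,\dots$, while some point is captured by none of $A_1,\dots,A_{i-1}$:

1. Choose such a point as the pivot $c_i$.
2. Compute a steady set $A_i\subseteq B(c_i,1)$ by Lemma 4.2.

The set $A_i$ captures $c_i$, so this stops within $|P|$ steps. The sets $A_i$ may overlap heavily. The next lemma lets us thin them out.

**Lemma 4.3.** *There is a constant $L=L(p,\epsilon)$ with the following property. For every nonempty set $J$ of pivot indices, there is $i\in J$ such that the points lying in fewer than $L$ of the sets $A_j$, $j\in J$, have share at least $\mu$ in $A_i$.*

*Proof.* Call distinct indices $i,j$ *distant* if $B(c_i,\tau+\gamma)$ has share less than $\eta$ in $A_j$, and the same holds with $i,j$ exchanged.

*Step 1: no $\ell$ indices whose sets have a common point are pairwise non-distant.* Suppose such indices exist, and let $i<j$ be two of them. The set $A_i$ does not capture $c_j$. Since the pair is not distant, $B(c_i,\tau+\gamma)$ must have share at least $\eta$ in $A_j$. By steadiness, all but an $\eta$ share of $A_j$ lies within $\tau+2\gamma$ of $c_i$. Also, all but an $\eta$ share of $A_i$ is farther than $\tau+3\gamma$ from $c_j$.

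As $\ell\eta<1$, each of the $\ell$ sets contains a point avoiding all its exceptional subsets. These points lie within distance $2$ of the common point. With the pivots they form a $\gamma$-ladder with $\theta=\tau+2\gamma$, contradicting Lemma 3.3.

Let $t=\lceil1/\mu\rceil$. By Ramsey's theorem there is a constant $L_0$ such that any $L_0$ indices whose sets have a common point include $t$ pairwise distant ones. Put $L=\lceil L_0/\mu\rceil$, and suppose the lemma fails for $J$.

*Step 2: a probability space.* Give each pair $(i,f)$ with $i\in J$ and $f\in A_i$ the weight $y_f$. Let $W$ be the total weight.

Discard all pairs whose point $f$ lies in fewer than $L$ of the sets. By assumption this loses at most $\mu W$. For each other $f$, repeatedly take out a *block* of $t$ pairs $(i,f)$ with pairwise distant indices, until fewer than $L_0$ pairs remain. Discard those remaining pairs. This loses at most another $\mu W$.

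Let $\Omega$ consist of the kept pairs, with probabilities proportional to their weights. The first partition groups the pairs by index. The second is the partition into blocks.

*Step 3: a contradiction.* Write $\omega_1=(i,f')$, $\omega_2=(i,f)$ and $\omega_3=(j,f)$. For $g(i,f)=c_i-f$ we have $\|g\|_p\le1$ and

$$g(\omega_1)-g(\omega_2)+g(\omega_3)=c_j-f'.$$

There are three ways in which $d(c_j,f')\le\tau+\gamma$ can occur.

- Index $i$ kept less than half of its weight. The kept weight of such indices is at most their discarded weight. So this has probability at most $2\mu/(1-2\mu)\le4\mu$.
- We have $j=i$. This has probability $1/t\le\mu$.
- Neither of these holds. Then $i$ and $j$ are distant, and $f'$ is drawn from a subset of $A_i$ with share at least $1/2$. So $d(c_j,f')\le\tau+\gamma$ has conditional probability at most $2\eta\le\mu$.

Thus $\mathbb E\,d(c_j,f')^p\ge(1-6\mu)(\tau+\gamma)^p$. By (2), this contradicts Lemma 3.4. ∎

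### 4.2 Choosing the Centers

**Algorithm 2 (centers).**

1. Let $J$ be the set of all pivot indices. Repeatedly find $i\in J$ as in Lemma 4.3, let $A_i'\subseteq A_i$ be the set of points described there, and delete $i$ from $J$.
2. Make every index $i$ active. Give it a list of *witnesses* that initially contains only $c_i$.
3. While some index is active, perform the following round.
   - For each active $i$, let $A_i''$ consist of the points of $A'_i$ within $\tau+4\gamma$ of all witnesses of $i$.
   - Pick one point from each $A_i''$ by Lemma 2.1.
   - For each active $i$, look for a point captured by $A_i$ that is farther than $\tau+5\gamma$ from all points picked for $i$ so far. If there is one, append it to the witnesses of $i$. Otherwise deactivate $i$.
4. Return all picked points.

*Proof of Theorem 1.1.* Each point $f$ lies in fewer than $L$ of the sets $A_i'$. To see this, consider the first deleted index $i$ with $f\in A'_i$. At that time all other such indices were still in $J$.

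Every witness of $i$ is captured by $A_i$, so it excludes less than an $\eta$ share of $A_i$. In each of the first $\ell$ rounds, therefore,

$$y(A_i'')\ge(\mu-\ell\eta)\,y(A_i)\ge\mu\eta^h/2 .$$

By Lemma 2.1, such a round picks at most $\lceil2L/(\mu\eta^h)\rceil k_j$ points of $P_j$.

Suppose that $i$ is active in round $\ell$, with witnesses $w_1,\dots,w_\ell$ and picks $f_1,\dots,f_\ell$. Then $d(w_a,f_b)\le\tau+4\gamma$ for $a\le b$, and $d(w_a,f_b)>\tau+5\gamma$ for $a>b$. This is a $\gamma$-ladder, which is impossible. Hence there are fewer than $\ell$ rounds, and the output is $\alpha$-feasible for

$$\alpha=\ell\,\big\lceil2L/(\mu\eta^h)\big\rceil .$$

Every point is captured by some $A_i$. When $i$ is deactivated, that point is within $\tau+5\gamma\le\tau+\epsilon$ of a pick. Since $OPT\ge1$, the theorem follows. ∎

## 5 The Lower Bound

Put $B=\lfloor\alpha\rfloor+1$. We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998; Feige, 1998).

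**Fact 5.1 (Label Cover).** *For every $\delta>0$ there are constants $q\ge2$ and $\Delta$ for which the following is NP-hard. The input is a simple biregular bipartite graph $(U,W,E)$ with degrees at most $\Delta$, and a map $\pi_{uw}:[q]\to\Sigma$ for each edge. A labeling gives each $w\in W$ a label $b_w\in[q]$ and each $u\in U$ a label $b_u\in\Sigma$. It satisfies $uw$ if $\pi_{uw}(b_w)=b_u$. The task is to distinguish instances where some labeling satisfies all edges from those where every labeling satisfies at most a $\delta$ fraction.*

We take $\delta=1/(4B)$.

### 5.1 The Points

A *type* is a set $I=\{i\}$ or $I=\{i,q+j\}$ with $i,j\in[q]$. Its *level* is $|I|$. Its *label* $\operatorname{lab}(I)$ is $i$ in the first case and $j$ in the second. There are $\kappa=q+q^2$ types.

For a large constant $n$ chosen below, each $w\in W$ gets a gadget with three kinds of points:

- a *client* for each word in $[n]^{2q}$;
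- for each type $I$, a *facility of type $I$* for each word with $*$ in the positions of $I$ and letters of $[n]$ elsewhere;
- a *guard* for each facility of level $2$.

Represent a word $x$ by the indicator vector of $\{(a,x_a):x_a\ne*\}$. A guard is the vector of its facility with one extra coordinate set to $1$. This coordinate is the same for all guards.

The Hamming distance from a client to a facility of type $I$ is $|I|$ plus twice the number of positions outside $I$ where they differ. It is at least $3$ unless they *agree* outside $I$. Every guard is at Hamming distance at least $3$ from every client.

For $p\le2$, use these vectors as they are. Hamming distance $H$ becomes $H^{1/p}$.

For $p>2$, map $x\in\{0,1\}^{D_0}$ to $(\langle x,s\rangle)_{s\in\{\pm1\}^{D_0}}$ and rescale. Hamming distance $H$ becomes $(\mathbb E|s_1+\dots+s_H|^p)^{1/p}$ for independent random signs $s_i$, or $H$ if $p=\infty$. This is nondecreasing in $H$ by Jensen's inequality.

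In both cases $H=1$ gives distance $1$, and $H\ge3$ gives distance at least $\lambda_p$. Place the gadgets along one additional axis, at distance more than $3$ from each other. The dimension is constant.

### 5.2 The Groups

A *conflict* is a set of $B$ pairs $(w_1,I_1),\dots,(w_B,I_B)$ satisfying three conditions:

- the $w_i$ are distinct neighbors of some $u\in U$;
- all the $I_i$ have the same level;
- the values $\pi_{uw_i}(\operatorname{lab}I_i)$ are pairwise distinct.

Each pair $(w,I)$ is in at most $R$ conflicts, for a constant $R\ge1$. Give these conflicts distinct *slots* in $[R]$. Greedily color $W$ with $Q=\Delta^2+1$ colors, so that vertices with a common neighbor get different colors.

A subset of $[n]^e$ is a *cylinder intersection* if it equals $\bigcap_{a\le e}C_a$, where membership in $C_a$ does not depend on coordinate $a$. Write $\operatorname{dens}$ for density.

**Lemma 5.2.** *Fix $B,R,Q$, $e\ge2$ and $\zeta>0$. For every sufficiently large multiple $n$ of $R$, with $N=n^e$, there are bijections $\varphi_1,\dots,\varphi_Q:[R]\times[N/R]\to[n]^e$ with the following property. For all distinct $a_1,\dots,a_B\in[Q]$, all $s_1,\dots,s_B\in[R]$, and all cylinder intersections $T_1,\dots,T_B$,*

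$$\Pr_{z\in[N/R]}\big[\varphi_{a_i}(s_i,z)\in T_i\text{ for all }i\big]\ge\prod_i\operatorname{dens}(T_i)-\zeta .$$

(The proof is in the appendix.)

Define

$$\theta_0=1,\qquad\theta_{s+1}=\frac{(\theta_s/2)^{B+1}}{4BR},\qquad\zeta=\tfrac12(\theta_{2\kappa}/2)^B .$$

Choose $n$ so that Lemma 5.2 holds for both $e=2q-1$ and $e=2q-2$. All these parameters are constants, so the bijections can be found by exhaustive search. Identify the facilities of type $I$ in a gadget with $[n]^{2q-|I|}$.

For each conflict and each $z$, form a group of $B$ facilities. Its $i$-th member is the facility $\varphi_{a_i}(s_i,z)$ of type $I_i$ in the gadget of $w_i$. Here $a_i$ is the color of $w_i$, and $s_i$ is the slot of the conflict at $(w_i,I_i)$. These groups are disjoint. Every other facility, and every guard, is a group by itself.

Finally, take $B$ far-apart copies of this construction, with separate groups for each copy. Put the clients of all copies into one further group. All quotas are $1$.

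### 5.3 Analysis

**Lemma 5.3.** *If some labeling satisfies all edges, then $OPT\le1$.*

*Proof.* In each gadget of $w$, choose all guards and all facilities whose type has label $b_w$. Then:

- each client is at distance $1$ from a chosen facility of type $\{b_w\}$;
- each facility of type $\{i\}$ is at distance $1$ from a chosen facility of type $\{i,q+b_w\}$;
- each facility of level $2$ is at distance $1$ from its guard.

In a group arising from a conflict at $u$, the $i$-th member is chosen only if $\pi_{uw_i}(\operatorname{lab}I_i)=b_u$. This holds for at most one $i$. ∎

**Lemma 5.4.** *Suppose every client of a gadget agrees with a facility of that gadget that lies in $S$. Then for more than half of the values $s\in\{0,\dots,2\kappa-1\}$, there are a type $I$ and a cylinder intersection $T$ of facilities of type $I$ such that*

$$\operatorname{dens}(T)\ge\frac{\theta_s}{2},\qquad\operatorname{dens}(T\setminus S)\le\frac{(\theta_s/2)^B}{4BR}.$$

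*Proof.* List the types as $I^1,\dots,I^\kappa$, with those of level $2$ first. Then $I^{t'}\not\subseteq I^t$ whenever $t'<t$.

Let $X_t$ be the set of clients whose agreeing facilities of types $I^1,\dots,I^t$ all lie outside $S$. The densities of these sets decrease from $\operatorname{dens}X_0=1$ to $\operatorname{dens}X_\kappa=0$. At most $\kappa-1$ of the $2\kappa$ intervals $[\theta_{s+1},\theta_s)$ contain one of the densities. For every other $s$, there is $t$ with

$$\operatorname{dens}X_{t-1}\ge\theta_s,\qquad\operatorname{dens}X_t<\theta_{s+1}.$$

For an assignment $\xi$ of letters to the positions in $I^t$, let $T_\xi$ be the set of facilities of type $I^t$ whose completion by $\xi$ lies in $X_{t-1}$. The condition imposed by an earlier type $I^{t'}$ ignores a coordinate in $I^{t'}\setminus I^t$. So $T_\xi$ is a cylinder intersection.

The set $T_\xi\setminus S$ consists of the facilities whose completion lies in $X_t$. Hence

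$$\mathbb E_\xi\Big[\operatorname{dens}(T_\xi)-\frac{\theta_s}{2\theta_{s+1}}\operatorname{dens}(T_\xi\setminus S)\Big]\ge\frac{\theta_s}2 .$$

Choose $\xi$ attaining at least this value. Then $\operatorname{dens}(T_\xi)\ge\theta_s/2$ and $\operatorname{dens}(T_\xi\setminus S)\le2\theta_{s+1}/\theta_s$, as required. ∎

*Proof of Theorem 1.2.* Lemma 5.3 handles satisfiable instances. Suppose that every labeling satisfies at most a $1/(4B)$ fraction of the edges, and that $S$ is $\alpha$-feasible with $C(S)<\lambda_p$.

Fewer than $B$ clients are in $S$, so some copy of the construction has no client in $S$. In that copy every client agrees with a facility of its gadget that lies in $S$. Apply Lemma 5.4 to each gadget of the copy.

One value of $s$ works for at least half of the gadgets, and at least half of those have types of the same level. We obtain $W'\subseteq W$ with $|W'|\ge|W|/4$, and for each $w\in W'$ a type $I_w$ of that level and a set $T_w$.

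We claim that the pairs $(w,I_w)$, $w\in W'$, include a conflict. Otherwise each $u$ sees at most $B-1$ distinct values $\pi_{uw}(\operatorname{lab}I_w)$ among its neighbors in $W'$. Label each $w\in W'$ by $\operatorname{lab}I_w$, and each $u$ by its most frequent value. By regularity this satisfies at least a $1/(4(B-1))$ fraction of all edges, a contradiction.

Take such a conflict, and let $N$ be the number of facilities of each of its types in a gadget. By Lemma 5.2, at least $(\theta_s/2)^BN/(2R)$ of its groups have every member in the corresponding set $T_w$. By Lemma 5.4, the $B$ sets $T_w\setminus S$ together have at most $(\theta_s/2)^BN/(4R)$ points.

So some group has all its $B>\alpha$ members in $S$. Its quota is $1$, which contradicts $\alpha$-feasibility. ∎

## 6 Future Direction

We conjecture that Lemma 3.4 holds with $\lambda_p$ in place of $\tau_p$ for every $p>2$. This is the only missing step for $2<p<60$, since the rest of the analysis uses $\tau_p$ only through that lemma and the bounds $1\le\tau_p\le3$.

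Our lower bound uses many groups, and the threshold might be smaller for a bounded number of them. It would also be useful to reduce the inflation, and to obtain the same ratios in streaming or MapReduce. We do not settle whether Euclidean fair $k$-center with exact quotas and arbitrarily many groups has a polynomial-time ratio below $3$.

## A Some Proofs

**Proof of Lemma 3.2.** Fix a small $\delta'>0$. The function $k(s,t)=|s-t|^p-|s|^p-|t|^p$ is continuous, homogeneous of degree $p$, and zero on both axes. So there is $M$ such that

$$|k(s,t)|\le\delta'(|s|^p+|t|^p)$$

unless $s,t$ are nonzero and $1/M\le|s/t|\le M$. In that case call $s,t$ *comparable*.

Let $\Lambda=\{\pm(1+\delta')^j:j\in\mathbb Z\}$. Obtain $\tilde x$ from $x$ by rounding each nonzero coordinate toward zero to an element of $\Lambda$. Then $\|x-\tilde x\|_p\le6\delta'$.

Index the Hilbert space by the pairs $(i,s)\in[D]\times\Lambda$ and two extra coordinates. Set

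$$\Phi(x)_{i,s}=|s|^{p/2}\,\mathbf 1[\tilde x_i=s],\qquad\Psi(z)_{i,s}=\frac{k(s,z_i)}{|s|^{p/2}}\,\mathbf 1[s,z_i\text{ comparable}].$$

The extra coordinates are $(\|\tilde x\|_p^p,1)$ for $\Phi$ and $(1,\|z\|_p^p)$ for $\Psi$.

The inner product differs from $\|\tilde x-z\|_p^p$ by at most $2\cdot6^p\delta'$. So it differs from $\|x-z\|_p^p$ by $O_p(\delta')$, which is at most $\delta$ for a suitable $\delta'$.

The main coordinates of $\Phi(x)$ have squared sum $\|\tilde x\|_p^p$. For each $i$, only $O_{p,\delta'}(1)$ values $s\in\Lambda$ are comparable to $z_i$, and each has $\Psi(z)_{i,s}^2=O_{p,\delta'}(|z_i|^p)$. Both norms are therefore bounded independently of $D$. ∎

**Proof of Lemma 3.5.** Both sides are continuous and homogeneous of degree $p$. So assume that $x,y,z$ are nonzero and that the largest of their absolute values is $1$. Write the smallest as $e^{-2s/p}$, with $s\ge0$. By Cauchy–Schwarz,

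$$V\ge\tfrac12(1-e^{-s})^2\ge\frac{s^2}{2(1+s)^2}.\tag{3}$$

*Case $\chi=1$.* Let $M=\big((|x|+|y|+|z|)/3\big)^p$. The left side is $3^pM$, and $F\ge9M$ by the power mean inequality. It therefore suffices to show $M-G\le V/16$. We have

$$M\le\exp\big(-p(1-e^{-2s/p})/3\big),\qquad 1-e^{-t}\ge3t/4\ \text{ for }0\le t\le1/2 .$$

If $s>p/4$, then $M\le e^{-p/8}<1/64$ and $V\ge1/4$, so we are done.

If $s\le p/4$, then $M\le e^{-s/2}$. The logarithms of $|x|,|y|,|z|$ lie in an interval of length $2s/p$. Hoeffding's lemma gives $\ln(M/G)\le p(2s/p)^2/8=s^2/(2p)$. Using (3),

$$M-G\le M\ln\frac MG\le\frac{(1+s)^2e^{-s/2}}{p}\,V\le\frac{16e^{-3/2}}{60}\,V<\frac V{16}.$$

*Case $\chi=0$.* For some ordering $a,b,c$ of the absolute values, the left side is $|a+b-c|^p$ and $F=(a^{p/2}+b^{p/2}-c^{p/2})^2$. Write $\min(a,b,c)=1-\delta$, so that $s\ge p\delta/2$.

If $p\delta\ge1$, then $V\ge1/13$ by (3). The left side is at most $2^p\le13\cdot2^pV\le(3^p-9)V/16$.

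If $p\delta<1$, put $\sigma=a+b-c-1\in[-2\delta,\delta]$. Taylor's theorem gives

$$(1+\sigma)^p\le1+p\sigma+\tfrac12p^2\sigma^2(1+\delta)^p\le1+p\sigma+6p^2\delta^2 .$$

For $t\in[0,1]$ we have $0\le t^{p/2}-1-\frac p2(t-1)\le\frac{p^2}{8}(t-1)^2$. Therefore

$$F\ge1+2\big(a^{p/2}+b^{p/2}-c^{p/2}-1\big)\ge1+p\sigma-p^2\delta^2/4 .$$

By (3), $V\ge\frac12(1-e^{-p\delta/2})^2\ge p^2\delta^2/18$. So the left side exceeds $F$ by at most $7p^2\delta^2\le126V\le(3^p-9)V/16$. ∎

**Proof of Lemma 5.2.** Choose the bijections independently and uniformly at random. Fix the $a_i$, $s_i$ and $T_i$, and let $Z$ count the successful values of $z$. The $a_i$ are distinct, so

$$\mathbb EZ=\frac NR\prod_i\operatorname{dens}(T_i).$$

Expose the $BN/R$ relevant values of the bijections one at a time. Transposing two values of one bijection changes $Z$ by at most $2$. Hence the Doob martingale has differences at most $2$, and Azuma's inequality gives

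$$\Pr[Z<\mathbb EZ-\zeta N/R]\le\exp\big(-\zeta^2N/(8BR)\big).$$

There are at most $2^{eN/n}$ cylinder intersections. The union bound is thus over at most $(QR)^B2^{BeN/n}$ choices, and the total failure probability is below $1$ for large $n$. ∎
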